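\documentclass{article}

\usepackage{amsmath, amssymb, amsfonts, amsthm, hyperref, stmaryrd}
\usepackage[margin=2.3cm]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Theorem]{Definition}
\numberwithin{equation}{section}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\eps}{\varepsilon}

\title{Shocks as limits of controlled trajectories for a viscous Burgers-particle system with particle supported control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a point mass moving in a one-dimensional viscous Burgers fluid and controlled by a force on which no bound is imposed. We determine which piecewise $C^2$ flows are limits of controlled trajectories, with uniform convergence of the position of the particle. The no-slip condition can be lost in the limit. It is then replaced by the shock conditions of the inviscid Burgers equation, although the viscosity is fixed. For $1\leq p<2$, the limits in $L^p$ in time and space are exactly the flows that satisfy the Lax inequalities at the particle. The limits in $L^p$ in space, uniformly in time, are exactly those that also satisfy the Rankine--Hugoniot relation. For the convergence in $L^2$, uniformly in time, no jump can appear. As an application, any steady flow directed towards the particle on both sides can be approximately reached and held, in the first of these senses, after a time independent of the initial data and of the accuracy.
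\end{abstract}

\bigskip

\noindent{\bf Keywords.} Fluid-structure interaction, relaxation of control systems, viscous Burgers equation, shock conditions\\
\noindent{\bf AMS subject classifications.} 35Q35, 35R37, 35B27, 35L67, 93B03, 93C20.

\tableofcontents

\section{Introduction and main result}
The purpose of this work is to describe the fluid motions that can be produced, up to an arbitrarily small error, by shaking an immersed particle. We study this question for the following system:
\begin{equation}\label{sys}
\left\{
\begin{array}{ll}
\partial_t u-\partial_{xx}u+u\partial_x u=0, & t\in(0,T),\ x\in(0,1)\setminus\{h(t)\},\\[1mm]
u(t,0)=u(t,1)=0, & t\in(0,T),\\[1mm]
u(t,h(t))=h'(t), & t\in(0,T),\\[1mm]
mh''(t)=\llbracket\partial_x u\rrbracket(t,h(t))+g(t), & t\in(0,T),\\[1mm]
u(0,\cdot)=u_0,\quad h(0)=h_0,\quad h'(0)=\ell_0.
\end{array}
\right.
\end{equation}
Here $u$ is the velocity of the fluid, $h$ is the position of a particle of mass $m>0$, and the control $g$ is a force applied to the particle. We write $\llbracket f\rrbracket(x)=f(x^+)-f(x^-)$.

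The uncontrolled model is due to V\'azquez and Zuazua \cite{VZ1,VZ2}. Its local null controllability from the boundary was proved by Doubova and Fern\'andez-Cara \cite{DF} with two controls, and by Liu, Takahashi and Tucsnak \cite{LTT} with one. For a force on the particle, C\^indea, Micu, Roven\c{t}a and Tucsnak \cite{CMRT} showed that any state can be brought to rest near any given position, and Tucsnak and Xu \cite{TX} obtained global exponential stabilization. Ramaswamy, Roy and Takahashi made the control time of \cite{CMRT} uniform:

\begin{Theorem}[{\cite[Theorem 1.2 and Section 3]{RRT}}]\label{known}
Let $h_1\in(0,1)$ be an irrational algebraic number. There is $T_0>0$ such that, whatever $h_0\in(0,1)$, $\ell_0\in\mathbb R$ and $u_0\in L^2(0,1)$, some $g\in L^2(0,T_0)$ drives the weak solution of \eqref{sys} to
$$h(T_0)=h_1,\quad h'(T_0)=0,\quad u(T_0,\cdot)=0.$$
\end{Theorem}

A key observation in \cite{RRT} is that the path $h$ can be chosen freely, $g$ being read afterwards from Newton's law. Thus \eqref{sys} consists of two Burgers equations, and a single function $h$ determines both their domains and both their boundary values. One may ask how much of this rigidity survives approximation: \emph{what is the closure of the set of controlled trajectories?} For instance, can a particle that hardly moves sustain a flow of order one, and can it act independently on its two sides? We are not aware of any previous work on this question.

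Let $Q=(0,T)\times(0,1)$ and $Q_h^\pm=\{(t,x)\in Q\ ;\ \pm(x-h(t))>0\}$. We call $(h,u)$ a \emph{piecewise smooth flow} if $h\in C^2([0,T];(0,1))$, if $u$ coincides in $Q_h^\pm$ with a function $\widetilde u_\pm\in C^2(\overline Q)$, and if the first two lines of \eqref{sys} hold. Nothing is required of the traces
$$u^\pm(t)=u(t,h(t)^\pm).$$
Given a normed space $X$ of functions on $Q$, we say that $(h,u)$ is an \emph{$X$-limit} if there are controlled trajectories $(h_n,u_n)$, that is, strong solutions of \eqref{sys} for some forces and initial data (Definition \ref{def}), such that
$$h_n\to h\ \text{ in } C^0([0,T]),\qquad u_n\to u\ \text{ in } X.$$
Our main result is the following.

\begin{Theorem}\label{main}
Let $T>0$, $1\leq p<2$, and let $(h,u)$ be a piecewise smooth flow.
\begin{itemize}
\item[(i)] $(h,u)$ is an $L^p(Q)$-limit if and only if
\begin{equation}\label{lax}
u^-\geq h'\geq u^+\quad\text{on }[0,T].
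\end{equation}
\item[(ii)] $(h,u)$ is a $C^0([0,T];L^p(0,1))$-limit if and only if
\begin{equation}\label{rh}
u^-\geq u^+\quad\text{and}\quad h'=\frac{u^-+u^+}{2}\quad\text{on }[0,T].
\end{equation}
Moreover, every sequence of controlled trajectories converging to $(h,u)$ in this sense satisfies
\begin{equation}\label{defect}
\lim_{n\to\infty}\|u_n-u\|_{L^2(Q)}^2=2\int_0^T(u^--u^+)\,dt.
\end{equation}
\item[(iii)] $(h,u)$ is a $C^0([0,T];L^2(0,1))$-limit if and only if $u^-=h'=u^+$ on $[0,T]$.
\end{itemize}
In each case, if the condition holds and $u^-(0)=u^+(0)$, the trajectories can be chosen with the initial data $u(0,\cdot)$, $h(0)$, $h'(0)$.
\end{Theorem}

The conditions \eqref{lax} are the Lax inequalities \cite{Lax} for the inviscid Burgers equation, in their non-strict form, and \eqref{rh} describes its entropy shocks. Their origin here is not the usual one. The viscosity is equal to $1$, and the balance of momentum gives no information since $g$ is arbitrary. By (i), the single force $g$ gives approximate access to three independent inputs: the path $h$ and the two nonnegative slip velocities
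$$a^-=u^--h',\qquad a^+=h'-u^+.$$
In the limit, the particle can draw the fluid in on either side, but it cannot expel it. Together with Theorem \ref{known}, this yields a global result in uniform time for targets that are not trajectories of \eqref{sys}.

\begin{Corollary}\label{cor}
Let $h_*\in(0,1)$, $0<\kappa_-<\frac{\pi}{2h_*}$, $0<\kappa_+<\frac{\pi}{2(1-h_*)}$, and consider the steady flow
$$u_*(x)=2\kappa_-\tan(\kappa_-x)\ \text{ for }x<h_*,\qquad u_*(x)=-2\kappa_+\tan(\kappa_+(1-x))\ \text{ for }x>h_*.$$
There is $T_*>0$, depending only on $m$, $h_*$ and $\kappa_\pm$, such that for all $T>T_*$, $p\in[1,2)$, $\eps>0$, $h_0\in(0,1)$, $\ell_0\in\mathbb R$ and $u_0\in L^2(0,1)$, there is $g\in L^2(0,T)$ for which the weak solution of \eqref{sys} satisfies
$$\max_{[T_*,T]}|h-h_*|+\|u-u_*\|_{L^p((T_*,T)\times(0,1))}<\eps.$$
\end{Corollary}

Our forces are large and rapidly oscillating, and no bound on them is claimed. We also leave one borderline case undecided: we do not know whether a jump can appear along a sequence that converges in $L^2(Q)$ but not in $C^0([0,T];L^1(0,1))$.

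The generation of a mean flow by an oscillating boundary layer is the classical phenomenon of steady streaming. The closest works we know are those of Fokas and Stuart \cite{FS}, who model it by time-periodic solutions of a Burgers equation on a half-line, and of Ilin and Morgulis \cite{IM}, who construct asymptotic expansions for transversely vibrating walls. Barles and Mironescu \cite{BM} homogenize parabolic problems with oscillating Dirichlet data. In those works the oscillation is given, whereas the necessary conditions of Theorem \ref{main} cover all motions of the particle. The use of fast oscillations to obtain new control directions from a quadratic term is also familiar from the work of Agrachev and Sarychev \cite{AS}. Our constructions borrow the perturbed test functions of Evans \cite{Ev}, oscillating test functions as in Cioranescu and Murat \cite{CM}, and the exponential weights of Davies \cite{Da}.

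The paper is organized as follows. Section \ref{sec2} collects the notion of solution and some consequences of the Cole--Hopf transformation. The necessary conditions of Theorem \ref{main} are proved in Section \ref{sec3}, the controls are constructed in Section \ref{sec4}, and Corollary \ref{cor} is deduced in Section \ref{sec5}. The construction for (i) relies on a result for the heat equation in a moving half-line, which is proved in Section \ref{sec6}.

\section{Preliminaries}\label{sec2}
Weak solutions are understood as in \cite[Definition 2.1]{RRT}. They are only needed to apply Theorem \ref{known}. Elsewhere we use the following class.

\begin{Def}\label{def}
A \emph{controlled trajectory} is a pair $(h,u)$ with $h\in H^2(0,T;(0,1))$ and
$$u\in C^0([0,T];H^1_0(0,1))\cap L^2(0,T;H^2((0,1)\setminus\{h(t)\}))\cap H^1(0,T;L^2(0,1))$$
that satisfies the first three lines of \eqref{sys}. It solves \eqref{sys} with $g=mh''-\llbracket\partial_xu\rrbracket(\cdot,h)\in L^2(0,T)$.
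\end{Def}

\begin{Proposition}[{\cite[Theorem 4.1]{RRT}}]\label{exist}
If $h\in H^2(0,T;(0,1))$, $u_0\in H^1_0(0,1)$ and $u_0(h(0))=h'(0)$, there is a unique controlled trajectory $(h,u)$ with $u(0,\cdot)=u_0$.
\end{Proposition}

On each side of the particle, $u$ can be compared with classical sub- and supersolutions of the Burgers equation, since the difference satisfies a linear parabolic inequality with bounded coefficients. In particular, $|u|\leq\max(\|u_0\|_\infty,\|h'\|_\infty)$.

The reflection $(h,u)\mapsto(1-h,-u(t,1-x))$ preserves controlled trajectories and piecewise smooth flows, and it exchanges $a^-$ and $a^+$. We therefore write most arguments on the left of the particle only.

Let $(h,u)$ be a piecewise smooth flow or a controlled trajectory. Set $a=a^-$, so that $a=0$ in the second case. In $Q_h^-$ there is a function $U$, unique up to an additive constant, such that
\begin{equation}\label{U}
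\partial_xU=u,\qquad \partial_tU=\partial_xu-\tfrac12u^2 .
\end{equation}
We set $\varphi=e^{-U/2}$ (the Cole--Hopf transform \cite{Co,Ho}) and $\rho=\varphi^2$. Then $u=-2\partial_x\varphi/\varphi$ and
\begin{equation}\label{robin}
\partial_t\varphi=\partial_{xx}\varphi\ \text{ in }Q_h^-,\qquad \partial_x\varphi(t,0)=0,\qquad \partial_x\varphi+\frac{h'+a}{2}\varphi=0\ \text{ at }x=h(t).
\end{equation}
Multiplying by $2\varphi$, we see that the boundary terms containing $h'$ cancel. Since $2(\partial_x\varphi)^2=\frac12u^2\rho$, we get for $s\leq t$
\begin{equation}\label{energy}
\int_0^{h(t)}\rho(t,x)\,dx+\frac12\int_s^t\!\!\int_0^{h(\tau)}u^2\rho\,dx\,d\tau+\int_s^ta(\tau)\rho(\tau,h(\tau))\,d\tau=\int_0^{h(s)}\rho(s,x)\,dx.
\end{equation}
The weak form of \eqref{robin} is that, for all $\psi\in C^1(\overline Q)$ with $\psi(T,\cdot)=0$,
\begin{equation}\label{weak}
\int_0^{h(0)}(\varphi\psi)(0,x)\,dx+\iint_{Q_h^-}(\varphi\partial_t\psi-\partial_x\varphi\,\partial_x\psi)+\frac12\int_0^T(h'-a)(\varphi\psi)(t,h(t))\,dt=0.
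\end{equation}

\begin{Lemma}\label{stab}
Let $(h,u)$ be a piecewise smooth flow, and let $a_\eta\in C^0([0,T])$ satisfy $|a_\eta-a^-|\leq\eta\leq1$. Then \eqref{weak}, with $a=a_\eta$ and the initial datum $\varphi(0,\cdot)$, has a unique solution $\varphi^\eta$ such that $\varphi^\eta,\partial_x\varphi^\eta\in L^2(Q_h^-)$. It is positive, and $u^\eta=-2\partial_x\varphi^\eta/\varphi^\eta$ tends to $u$ in $L^2(Q_h^-)$ as $\eta\to0$.
\end{Lemma}

\begin{proof}
In the variable $x/h(t)$, this is a linear Robin problem with bounded coefficients on a fixed interval. The variational theory gives existence, uniqueness and the weak maximum principle. The energy estimate for $\varphi^\eta-\varphi$ shows that this function and its $x$-derivative are $O(\eta)$ in $L^2(Q_h^-)$. For $\Lambda$ large, independent of $\eta$, the function $e^{-\Lambda(x^2+2t)}$ is a subsolution. Hence $\varphi^\eta\geq c>0$ uniformly in $\eta$, and the conclusion follows because $\partial_x\varphi$ is bounded.
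\end{proof}

\section{Proof of Theorem \ref{main}: necessary conditions}\label{sec3}
Let $(h,u)$ be a piecewise smooth flow, and let $(h_n,u_n)$ be controlled trajectories with $h_n\to h$ uniformly. It is enough to consider $p=1$. We denote by $U_n,\varphi_n,\rho_n$ the functions associated with $u_n$, and we fix a nonnegative $\omega\in C_c^\infty(0,\min h)$ of integral $1$.

\begin{proof}[Proof of the necessary conditions and of \eqref{defect}]
We proceed in three steps.

\underline{Step 1: The Lax inequalities.} Assume that $u_n\to u$ in $L^1(Q)$. Along a subsequence, $u_n\to u$ almost everywhere, and $u_n(t)\to u(t)$ in $L^1(0,1)$ for all $t$ in a set $E$ of full measure. Fix $s\in E$ and normalize $U_n$ by $\int U_n(s)\omega=\int U(s)\omega$. By \eqref{U},
\begin{equation}\label{mean}
\frac{d}{dt}\int U_n\omega\,dx=-\int u_n\omega'\,dx-\frac12\int u_n^2\omega\,dx,
\end{equation}
and the same holds for $U$. Fatou's lemma gives $\limsup\int U_n(t)\omega\leq\int U(t)\omega$ for $t\geq s$. The oscillation in $x$ of $U_n(t)-U(t)$ is at most $\|u_n(t)-u(t)\|_{L^1}$. Therefore
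$$\liminf\rho_n(t,x)\geq\rho(t,x)\qquad(t\in E,\ t\geq s,\ x<h(t)),$$
while $\rho_n(s)$ is uniformly bounded and converges to $\rho(s)$. We apply Fatou's lemma to \eqref{energy} for $(h_n,u_n)$, where $a=0$, and obtain for $t\in E$, $t\geq s$,
$$\int_0^{h(t)}\rho(t)\,dx+\frac12\int_s^t\!\!\int_0^{h(\tau)}u^2\rho\,dx\,d\tau\leq\int_0^{h(s)}\rho(s)\,dx.$$
Comparison with \eqref{energy} for $(h,u)$ shows that $\int_s^ta^-(\tau)\rho(\tau,h(\tau))\,d\tau\geq0$ for all $s<t$ in $E$. Thus $a^-\geq0$, and $a^+\geq0$ by reflection. This is \eqref{lax}.

\underline{Step 2: Concentration of the kinetic energy.} From now on, assume that $u_n\to u$ in $C^0([0,T];L^1(0,1))$. We normalize $U_n(0,0)=U(0,0)=0$, and we extend $U$, hence $\varphi$ and $\rho$, to $\overline Q$ by $U(t,x)=U(t,0)+\int_0^xu(t,\cdot)$. In $Q_{h_n}^-$,
$$U_n-U=c_n(t)+E_n(t,x),\qquad E_n(t,x)=\int_0^x(u_n-u)(t,\cdot),\qquad c_n(0)=0,$$
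and $E_n\to0$ uniformly. By the heat equation,
$$\frac{d}{dt}\log\int\varphi_n\omega=\frac{\int\varphi e^{-E_n/2}\omega''}{\int\varphi e^{-E_n/2}\omega}\longrightarrow\frac{d}{dt}\log\int\varphi\omega$$
uniformly on $[0,T]$. It follows that $c_n\to0$ uniformly, so that
\begin{equation}\label{unif}
\sup_{Q_{h_n}^-}|U_n-U|\to0.
\end{equation}
Using \eqref{energy} for $u_n$ and for $u$, we deduce that for every $t$
\begin{equation}\label{marg}
\int_0^t\!\!\int_0^{h_n(\tau)}u_n^2\rho_n\longrightarrow\int_0^t\!\!\int_0^{h(\tau)}u^2\rho+2\int_0^ta^-(\tau)\rho(\tau,h(\tau))\,d\tau .
\end{equation}
In particular, $u_n$ is bounded in $L^2(Q_{h_n}^-)$.

By \eqref{unif} and interior estimates for the heat equation, after even reflection at $x=0$, we have $u_n\to u$ locally uniformly in $\{0<t\leq T,\ 0\leq x<h(t)\}$. Any weak limit of the measures $u_n^2\rho_n\mathbf 1_{Q_{h_n}^-}$ is thus of the form $u^2\rho\mathbf 1_{Q_h^-}+\nu$, where $\nu\geq0$ is carried by the graph of $h$ and by $\{t=0\}$. By \eqref{marg}, the time marginal of $\nu$ is $2a^-(t)\rho(t,h(t))\,dt$. This marginal does not charge $t=0$, so it determines $\nu$. Using \eqref{unif} once more, and the reflection, we conclude that
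\begin{equation}\label{measure}
u_n^2\mathbf 1_{Q_{h_n}^\pm}\rightharpoonup u^2\mathbf 1_{Q_h^\pm}+2a^\pm(t)\,\delta_{h(t)}(dx)\,dt\quad\text{as measures on }\overline Q.
\end{equation}
Since $\iint_Q u_nu\to\iint_Q u^2$ and $a^-+a^+=u^--u^+$, we obtain \eqref{defect}. Together with Step 1, this also proves the necessary condition in (iii).

\underline{Step 3: The Rankine--Hugoniot relation.} We have to prove that $a^-=a^+$. No estimate on $h_n'$ is available, so we straighten the boundary by a mass coordinate, in which $h_n'$ disappears from the equation. We omit the index $n$ in the new unknowns. In $Q_{h_n}^-$, the function $r(t,x)=\rho_n(t,x)/\rho(t,h(t))$ satisfies
$$\partial_xr=-u_nr,\qquad\partial_tr=\partial_{xx}r-\left(\tfrac12u_n^2+q\right)r,\qquad q(t)=\frac{d}{dt}\log\rho(t,h(t)).$$
The function $q$ is bounded and independent of $n$. Define $y$, $R$ and $b$ by
$$y=\int_x^{h_n(t)}r(t,x')\,dx',\qquad R(t,y)=r(t,x),\qquad b(t,y)=\int_0^y\left(\tfrac12(\partial_yR)^2+q\right)dy'.$$
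Then $\partial_yR=u_n$. Since $h_n'r+\partial_xr=0$ at the particle, we have $\partial_ty=\partial_{xx}y-b$. In particular the change of variables is $C^1$, and the chain rule gives $\partial_tR=R^2\partial_{yy}R+b\partial_yR-R\partial_yb$. Thus
\begin{equation}\label{mass}
\partial_t\left(\frac1R\right)=\partial_y\left(-\partial_yR+\frac bR\right),\qquad\partial_yR(t,0)=h_n'(t),\qquad b(t,0)=0.
\end{equation}
Denote these functions by $R^-,b^-$, and let $R^+,b^+$ be those built in the same way from the reflected trajectory and flow. Note that $\partial_yR^+(t,0)=-h_n'(t)$. We set
$$P=2-\frac1{R^-}-\frac1{R^+},\qquad Z=\partial_yR^-+\partial_yR^+,\qquad K=\frac{b^-}{R^-}+\frac{b^+}{R^+},\qquad Y=|\partial_yR^-|+|\partial_yR^+|.$$
Adding the two equations \eqref{mass} eliminates $h_n'$ from the boundary condition as well:
\begin{equation}\label{P}
\partial_tP=\partial_y(Z-K),\qquad Z(t,0)=K(t,0)=0.
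\end{equation}

Fix a small $\delta>0$. Below, $n$ is large depending on $\delta$, and $C$ is independent of $n$ and $\delta$. By \eqref{unif}, $r$ is bounded above and below by positive constants. Hence the region $0\leq y\leq\delta$ lies within a distance $C\delta$ of the particle, and there $|R^\pm-1|\leq C\delta$. In this region, it follows that
$$|P|\leq C\delta,\qquad|\partial_yP-Z|\leq C\delta Y.$$
The convergence of $u_n$ in $C^0([0,T];L^1)$ to the bounded function $u$, and the $L^2$ bound of Step 2, give
$$\sup_t\int_0^\delta Y\,dy\leq C\delta,\qquad\int_0^T\!\!\int_0^\delta Y^2\,dy\,dt\leq C,\qquad\int_0^T\sup_{y\leq\delta}|K|\,dt\leq C.$$
Let $0\leq\chi(y)\leq1$ equal $1$ for $y\leq\delta/2$ and $0$ for $y\geq\delta$, with $|\chi'|\leq C/\delta$. Then $\int|\partial_y(\chi^2P)|\,dy\leq C\delta$ for every $t$. Multiplying \eqref{P} by $\chi^2P$, we find
$$\iint\chi^2Z^2=-\frac12\left[\int\chi^2P^2dy\right]_0^T-\iint\chi^2(\partial_yP-Z)Z-2\iint\chi\chi'PZ+\iint K\,\partial_y(\chi^2P)\leq C\delta.$$
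Consequently, for every $t$, the norms of $\chi\partial_yR^-$ and $\chi\partial_yR^+$ in $L^2((0,t)\times(0,\delta))$ differ by at most $C\sqrt\delta$. On the other hand, going back to the variable $x$ and using \eqref{measure}, we have
$$\int_0^t\!\!\int_0^\delta\chi^2(\partial_yR^\pm)^2\,dy\,d\tau=2\int_0^ta^\pm\,d\tau+O(\delta).$$
Letting $\delta\to0$, we obtain $\int_0^ta^-=\int_0^ta^+$ for all $t$. With Step 1, this proves \eqref{rh}.
\end{proof}

\section{Proof of Theorem \ref{main}: construction of the controls}\label{sec4}
If $u^-=h'=u^+$, then $(h,u)$ is itself a controlled trajectory, which settles (iii). In the two other cases we prescribe the path of the particle and use Proposition \ref{exist}, as in \cite{RRT}. For (ii), a harmonic vibration is enough.

\begin{proof}[Proof of the sufficient condition in (ii)]
Assume \eqref{rh}, that is, $a^-=a^+=:a\geq0$. Given $\eta>0$, choose $A\in C^\infty([0,T])$ with $|A^2/8-a|\leq\eta$. If $a(0)=0$, take $A=0$ near $t=0$. For small $\eps>0$, set
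$$\theta=\frac{2t}{\eps^2},\qquad h_\eps(t)=h(t)+\frac{\eps^{3/2}}2A(t)\sin\theta,\qquad z=\frac{|x-h_\eps(t)|}{\eps}.$$
Then $h_\eps'=h'+\eps^{-1/2}A\cos\theta+o(1)$. In this proof, $C$ and the remainders may depend on $\eta$.

\underline{Step 1: Boundary layer.} With $\lambda=1+i$, define
\begin{align*}
F(\theta,z)&=\operatorname{Re}e^{i\theta-\lambda z},\\
G(\theta,z)&=-\frac{e^{-2z}}8+\frac{e^{-z}}4(\cos z-\sin z)+\operatorname{Re}\left[\frac{i\lambda}8e^{2i\theta}\left(e^{-2\lambda z}+2e^{-\lambda z}-3e^{-\sqrt2\lambda z}\right)\right].
\end{align*}
These functions and their derivatives are $O(e^{-z})$, and $F(\theta,0)=\cos\theta$, $G(\theta,0)=1/8$. From $\lambda^2=2i$ and
$$\frac{F^2}2-F\cos\theta=\frac{e^{-2z}}4-\frac{e^{-z}\cos z}2+\operatorname{Re}\left[e^{2i\theta}\left(\frac{e^{-2\lambda z}}4-\frac{e^{-\lambda z}}2\right)\right],$$
we obtain
\begin{equation}\label{FG}
2\partial_\theta F=\partial_{zz}F,\qquad2\partial_\theta G-\partial_{zz}G+(F-\cos\theta)\partial_zF=0.
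\end{equation}
Let $\mathcal N[w]=\partial_tw-\partial_{xx}w+w\partial_xw$ and
$$w=\widetilde u_\pm(t,x)+\eps^{-1/2}A\,F(\theta,z)\pm A^2G(\theta,z)\quad\text{in }Q^\pm_{h_\eps}.$$
On functions of $(\theta,z)$, the operator $\partial_t+w\partial_x$ acts as $2\eps^{-2}\partial_\theta\pm\eps^{-1}(w-h_\eps')\partial_z$, and
$$w-h_\eps'=\eps^{-1/2}A(F-\cos\theta)+O(1).$$
By \eqref{FG}, the terms of order $\eps^{-5/2}$ and $\eps^{-2}$ in $\mathcal N[w]$ cancel. Moreover $\mathcal N[\widetilde u_\pm]$ is continuous on $\overline Q$ and vanishes in $Q_h^\pm$. Hence, uniformly in $Q_{h_\eps}^\pm$,
\begin{equation}\label{res}
|\mathcal N[w]|\leq C\eps^{-3/2}e^{-z}+o(1),\qquad|\partial_xw-\partial_x\widetilde u_\pm|\leq C\eps^{-3/2}e^{-z}.
\end{equation}
At the walls, $w=o(1)$. On the two sides of the particle, $w-h_\eps'=\pm(A^2/8-a)+o(1)$.

\underline{Step 2: Comparison.} We add to $w(0,\cdot)$ a function, affine on each side, so that the sum takes the values $0$, $h_\eps'(0)$, $0$ at $x=0$, $h_\eps(0)$, $1$. For small $\eps$ this correction is bounded by $2\eta$. Let $(h_\eps,u_\eps)$ be the controlled trajectory with the resulting initial datum. If $a(0)=0$, the correction vanishes and the initial state is that of $(h,u)$.

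Set $L=1+\max_\pm\|\partial_x\widetilde u_\pm\|_\infty$ and $B=\eta e^{Lt}(3-e^{-z})\geq2\eta$. We have $-\partial_{xx}B\geq\eta\eps^{-2}e^{-z}$ and, for $\varsigma\in\{-1,1\}$,
$$\partial_tB+(w+\varsigma B)\partial_xB=LB+O(\eps^{-3/2}e^{-z}).$$
Together with \eqref{res}, this gives for small $\eps$
$$\varsigma\,\mathcal N[w+\varsigma B]\geq B+(\eta\eps^{-2}-C\eps^{-3/2})e^{-z}-o(1)>0.$$
Since $|u_\eps-w|\leq B$ on the parabolic boundaries of $Q^\pm_{h_\eps}$, the same inequality holds inside. Therefore
$$\sup_t\|u_\eps(t)-u(t)\|_{L^p(0,1)}\leq3\eta e^{LT}+C\eps^{1/p-1/2}.$$
As $p<2$ and $L$ is independent of $\eta$, we conclude by choosing first $\eta$ and then $\eps$ small.
\end{proof}

For (i) we need motions that act differently on the two sides. We use brief displacements of size $\eps$ and duration of order $\eps^2$, separated by pauses of order $\eps$.

A \emph{stroke} is a function $\gamma\in C^\infty(\mathbb R)$ that vanishes on $(-\infty,0]$ and equals a constant $v(\gamma)$ on some interval $[S,\infty)$. We associate with it the backward problem
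\begin{equation}\label{cell}
\left\{
\begin{array}{ll}
\partial_s\Psi+\partial_{\xi\xi}\Psi=0,& s\in(0,S),\ \xi<\gamma(s),\\[1mm]
\partial_\xi\Psi=\frac12\gamma'(s)\Psi,& s\in(0,S),\ \xi=\gamma(s),\\[1mm]
\Psi(S,\xi)=1,&\xi<v(\gamma).
\end{array}
\right.
\end{equation}
In the variable $\xi-\gamma(s)$, this is a linear Robin problem on a half-line, with smooth bounded coefficients and compatible data. It has a unique smooth solution such that $W=\Psi-1$ and its derivatives are $O(e^\xi)$. We set
$$\mu(\gamma)=\int_{-\infty}^0W(0,\xi)\,d\xi,\qquad\alpha(\gamma)=v(\gamma)-2\mu(\gamma).$$
The numbers $\alpha(\gamma)$ and $\alpha(-\gamma)$ will measure the slips created on the left and on the right. The next result is proved in Section \ref{sec6}.

\begin{Proposition}\label{strokes}
For all $M,\eta>0$, there are strokes $\gamma_1,\dots,\gamma_4$ whose triples $(v(\gamma_i),\alpha(\gamma_i),\alpha(-\gamma_i))$ are respectively
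$$(M,*,*),\qquad(-M,*,*),\qquad(0,M,*),\qquad(0,*,M),$$
where each $*$ stands for a number in $[0,\eta]$.
\end{Proposition}

\begin{proof}[Proof of the sufficient condition in (i)]
Assume that $a^\pm\geq0$. Fix $M>\max(|h'|+a^-+a^+)$, $\eta\in(0,1]$ and the strokes of Proposition \ref{strokes}, with a common $S$. Constants may depend on $\eta$, but not on $n$.

\underline{Step 1: The path of the particle.} The continuous functions
$$d_1=\frac{\max(h',0)}M,\qquad d_2=\frac{\max(-h',0)}M,\qquad d_3=\frac{a^-}M,\qquad d_4=\frac{a^+}M$$
are nonnegative and their sum is at most $1$. Moreover,
\begin{equation}\label{mix}
\sum_id_iv(\gamma_i)=h',\qquad\text{and}\qquad a_\eta:=\sum_id_i\alpha(\gamma_i)\ \text{ satisfies }\ |a_\eta-a^-|\leq\eta.
\end{equation}
Likewise, $|\sum_id_i\alpha(-\gamma_i)-a^+|\leq\eta$.

Let $\eps=T/n$ and $t_k=k\eps$. For $1\leq k<n$, choose $\gamma^k\in\{0,\gamma_1,\dots,\gamma_4\}$, depending on $n$, so that
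\begin{equation}\label{dens}
\eps\sum_{k\,;\,\gamma^k=\gamma_i}\delta_{t_k}\rightharpoonup d_i(t)\,dt\qquad(1\leq i\leq4).
\end{equation}
For instance, split the indices into blocks of length $N=\lfloor\sqrt n\rfloor$, use $\gamma_i$ exactly $\lfloor Nd_i(t)\rfloor$ times in a full block starting at time $t$, and use $0$ for the remaining indices. Take a smooth $\beta$ with $\beta(0)=0$, $\beta'(0)=1$ and $\beta=0$ on $[1/2,\infty)$, and set
$$h_n(t)=h(0)+\eps h'(0)\beta\left(\frac t\eps\right)+\eps\sum_{k=1}^{n-1}\gamma^k\left(\frac{t-t_k}{\eps^2}\right).$$
By \eqref{mix} and \eqref{dens}, $h_n\to h$ uniformly. We have $|h_n'|\leq C$ on $[0,\eps]$, $|h_n'|\leq C/\eps$ on $J_k=[t_k,t_k+S\eps^2]$, and $h_n'=0$ elsewhere. For large $n$, the particle is at rest on $I_k=[t_k-\eps/2,t_k]$.

Choose uniformly bounded initial data in $H^1_0(0,1)$, equal to $h'(0)$ at $h(0)$ and converging to $u(0,\cdot)$ in $L^1$. If $u^-(0)=u^+(0)$, take $u(0,\cdot)$ itself. Let $(h_n,u_n)$ be the corresponding controlled trajectories. The maximum principle gives $|u_n|\leq C/\eps$.

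\underline{Step 2: Compactness.} Until the last step, norms in $x$ are taken on $(0,h_n(t))$. We normalize $\varphi_n(0,0)=\varphi(0,0)=1$, so that $\varphi_n(0)\to\varphi(0)$ uniformly. By \eqref{energy},
\begin{equation}\label{bd}
\sup_t\|\varphi_n(t)\|_{L^2}^2+\int_0^T\|\varphi_n(t)\|^2_{H^1}\,dt\leq C.
\end{equation}
In particular, $\varphi_n(\cdot,0)$ and $f_n=\varphi_n(\cdot,h_n(\cdot))$ are bounded in $L^2(0,T)$. On $I_k$ the domain is fixed, $\varphi_n$ satisfies homogeneous Neumann conditions and $u_n$ satisfies homogeneous Dirichlet conditions. Hence $\|\varphi_n\|_{H^1}$ and $\|u_n\|_{L^2}$ are nonincreasing on $I_k$. With $N_k=\|\varphi_n(t_k)\|_{H^1}$ and $X_n=\|u_n\|_{L^2(Q^-_{h_n})}$, we deduce that
\begin{equation}\label{disc}
\eps\sum_kN_k^2\leq C,\qquad\eps\sum_k\|u_n(t_k)\|_{L^2}^2\leq2X_n^2.
\end{equation}
By \eqref{bd} and interior estimates, along a subsequence $\varphi_n$ converges with its derivatives to a function $\varphi_\infty$, locally uniformly in $\{0<t\leq T,\ 0<x<h(t)\}$. After extension by zero, $\varphi_n$ and $\partial_x\varphi_n$ also converge weakly in $L^2(Q)$.

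\underline{Step 3: The limit boundary condition.} We pass to the limit in \eqref{weak} for $\varphi_n$. The only term that needs an argument is
$$\mathcal B_n=\frac12\int_0^Th_n'(t)f_n(t)\psi(t,h_n(t))\,dt.$$
The interval $[0,\eps]$ contributes $O(\sqrt\eps)$. On $J_k$, $\psi(t,h_n(t))$ differs from $\psi_k=\psi(t_k,h_n(t_k))$ by $O(\eps)$. Since $\bigcup J_k$ has measure $O(\eps)$, the Cauchy--Schwarz inequality gives
$$\mathcal B_n=\sum_k\psi_kD_k+O(\sqrt\eps),\qquad D_k=\frac12\int_{J_k}h_n'f_n\,dt=\left[\int_0^{h_n(t)}\varphi_n\,dx\right]_{t_k}^{t_k+S\eps^2},$$
where the last equality comes from \eqref{robin}.

Let $\Psi^k=1+W^k$ solve \eqref{cell} for $\gamma^k$, and let $\Theta(t,x)=\Psi^k\big(\frac{t-t_k}{\eps^2},\frac{x-h_n(t_k)}\eps\big)$. For $t\in J_k$, the boundary terms at the particle cancel and
$$\frac d{dt}\int_0^{h_n(t)}\varphi_n\Theta\,dx=\varphi_n(t,0)\,\partial_x\Theta(t,0),\qquad|\partial_x\Theta(t,0)|\leq Ce^{-c/\eps}.$$
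We have $\Theta=1$ at the end of $J_k$, and $|\varphi_n(t_k,x)-f_n(t_k)|\leq N_k|x-h_n(t_k)|^{1/2}$. Therefore
\begin{align*}
D_k&=\int_0^{h_n(t_k)}\varphi_n(t_k,x)\,W^k\left(0,\frac{x-h_n(t_k)}\eps\right)dx+O(e^{-c/\eps})\\
&=\eps\mu(\gamma^k)f_n(t_k)+O(\eps^{3/2}N_k)+O(e^{-c/\eps}).
\end{align*}
By \eqref{disc}, $\mathcal B_n=\eps\sum_k\mu(\gamma^k)\psi_kf_n(t_k)+o(1)$.

Fix a small $\delta>0$. In this sum we drop the terms with $t_k<\delta$, and we replace $f_n(t_k)$ by $\varphi_n(t_k,h(t_k)-\delta)$ in the others. By \eqref{disc}, the error is at most $C\sqrt\delta$ for large $n$. By \eqref{dens} and the locally uniform convergence of $\varphi_n$, the new sum tends to
$$\int_\delta^T\sum_id_i(t)\mu(\gamma_i)\,\psi(t,h(t))\,\varphi_\infty(t,h(t)-\delta)\,dt.$$
Now $\sum_id_i\mu(\gamma_i)=(h'-a_\eta)/2$ by \eqref{mix}, and $\partial_x\varphi_\infty\in L^2(Q_h^-)$. Letting $\delta\to0$, we see that $\varphi_\infty$ satisfies \eqref{weak} with $a=a_\eta$. Thus $\varphi_\infty$ is the function $\varphi^\eta$ of Lemma \ref{stab}, and $u_n\to u^\eta$ pointwise in $Q_h^-$.

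\underline{Step 4: A bound for the fluid velocity.} We claim that $X_n\leq C$. By \eqref{U},
\begin{equation}\label{log}
\frac d{dt}\int_0^{h_n(t)}U_n\,dx=h_n'(t)\big(U_n(t,h_n(t))+1\big)-\frac12\|u_n(t)\|_{L^2}^2.
\end{equation}
Let $x_0=\frac12\min h$. The maximum principle gives $\varphi_n\geq ce^{-\pi^2t/(4x_0^2)}\cos(\pi x/(2x_0))$ for $x\leq x_0$. Combined with \eqref{bd}, this shows that for each $t$ we have $|U_n|\leq C$ at some point of $[0,x_0/2]$. Hence
\begin{equation}\label{Ubd}
\|U_n(t)\|_{L^\infty}\leq C+\|u_n(t)\|_{L^2}.
\end{equation}
In particular, the integral over $[0,\eps]$ of the first term on the right of \eqref{log} is bounded.

On $J_k$, we use \eqref{mean} with a bump $\omega$ of integral $1$ and width $\eps$, placed to the left of $h_n(J_k)$ at a distance $O(\eps)$. Since $|u_n|\leq C/\eps$, the average $\int U_n\omega$ varies by $O(1)$ on $J_k$, and it differs from $U_n(t,h_n(t))$ by $O(1)$. With \eqref{Ubd} at $t_k$, this gives
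$$|U_n(t,h_n(t))|\leq C+\|u_n(t_k)\|_{L^2}\qquad(t\in J_k).$$
We now integrate \eqref{log} over $(0,T)$. We have $\int_{J_k}|h_n'|\leq C\eps$ and $-\int U_n(T)\leq\int e^{-U_n(T)}\leq C$. Therefore, by \eqref{disc},
$$X_n^2\leq C+C\eps\sum_k\|u_n(t_k)\|_{L^2}\leq C+CX_n,$$
which proves the claim.

\underline{Step 5: Conclusion.} The reflected path $1-h_n$ has the same form, with the strokes $-\gamma^k$, so Steps 2 to 4 also apply on the right. Thus $u_n$ is bounded in $L^2(Q)$, and a subsequence converges almost everywhere to the function $u^\eta$ given on each side by Lemma \ref{stab}. It then converges in $L^p(Q)$, because $p<2$. Since $u^\eta\to u$ in $L^2(Q)$ as $\eta\to0$, a diagonal argument ends the proof of Theorem \ref{main}.
\end{proof}

\section{Proof of Corollary \ref{cor}}\label{sec5}
\begin{proof}
Fix an irrational algebraic $h_1\in(0,1)$. By Theorem \ref{known}, the system can be put at rest at $h_1$ at a time $T_0$ independent of the data. We take this time as the new origin. By Theorem \ref{main}(i), with prescribed initial data, it is enough to construct one piecewise smooth flow that satisfies \eqref{lax}, starts from this rest state, and equals $(h_*,u_*)$ after a finite time.

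\underline{Step 1: Approaching the target.} Choose smooth functions $h$, with values in $(0,1)$, and $a^\pm\geq0$ such that $(h,a^\pm)=(h_1,0)$ near $t=0$ and $(h,a^\pm)=(h_*,|u_*(h_*^\pm)|)$ for $t\geq1$. On the left, let $\varphi$ solve \eqref{robin} with $a=a^-$ and $\varphi(0,\cdot)=1$. It is smooth, and it is positive as in Lemma \ref{stab}. For $t>1$, its eigenfunction expansion reads
$$\varphi(t,x)=\sum_{j\geq0}c_je^{-\kappa_j^2(t-1)}\cos(\kappa_jx),\qquad\kappa_0=\kappa_-<\kappa_1<\cdots,\qquad c_0>0.$$
Setting $f(t)=\sum_{j\geq1}c_je^{-\kappa_j^2(t-1)}$ and expanding the cosines, we get
\begin{equation}\label{flat}
\varphi(t,x)=c_0e^{-\kappa_0^2(t-1)}\cos(\kappa_0x)+\sum_{k\geq0}f^{(k)}(t)\frac{x^{2k}}{(2k)!}.
\end{equation}
The function $f$ is holomorphic for $\operatorname{Re}t>1$, and Cauchy's estimates give $|f^{(k)}(t)|\leq Ck!\,e^{-\kappa_1^2t}$ for $t\geq3$.

\underline{Step 2: Reaching the target.} We use the flatness method of Martin, Rosier and Rouchon \cite{MRR}. Let $\chi$ be a Gevrey function of order $3/2$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $T_1\geq3$, replace $f$ by $\chi(\cdot-T_1)f$ in \eqref{flat}. On $[T_1,T_1+1]$, the $k$-th derivative of this product is bounded by $C^{k+1}(k!)^{3/2}e^{-\kappa_1^2T_1}$. The new series is therefore a smooth solution of the heat equation, even in $x$, and it is $O(e^{-\kappa_1^2T_1})$ in $C^1([T_1,T_1+1]\times[0,h_*])$.

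For $T_1$ large, the first term of \eqref{flat} dominates. The modified $\varphi$ then remains positive, and $u=-2\partial_x\varphi/\varphi$ satisfies $u^-(t)>0=h'(t)$ for $t\geq T_1$. This function $u$ is unchanged for $t\leq T_1$ and equals $u_*$ for $t\geq T_1+1$. We argue in the same way on the right, with a common $T_1$, and we take $T_*=T_0+T_1+1$.
\end{proof}

\section{Heat equation in a time varying half-line}\label{sec6}
It remains to study \eqref{cell}. In this section, $\|\cdot\|$ is the norm of $L^2(-\infty,\gamma(s))$ and $W_b(s)=W(s,\gamma(s))$. Integrations by parts give
$$\frac d{ds}\int_{-\infty}^{\gamma(s)}W\,d\xi=\frac{\gamma'}2(W_b-1),\qquad\frac d{ds}\|W\|^2=-\gamma'W_b+2\|\partial_\xi W\|^2.$$
Since $W(S)=0$, it follows that
\begin{equation}\label{alpha}
\alpha(\gamma)=\int_0^S\gamma'W_b\,ds,\qquad\|W(s)\|^2+2\int_s^S\|\partial_\xi W\|^2\,ds'=\int_s^S\gamma'W_b\,ds'.
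\end{equation}
In particular, $\alpha(\gamma)\geq\|W(0)\|^2\geq0$.

Next, let $\chi(\xi)$ be a positive Lipschitz weight, decaying exponentially at $-\infty$, with $|\chi'|\leq\chi/\ell$. The boundary terms cancel in
$$\frac d{ds}\|\chi\Psi\|^2=2\|\partial_\xi(\chi\Psi)\|^2-2\|\chi'\Psi\|^2.$$
We thus obtain an estimate of the type used in \cite{Da}, with a constant independent of $\gamma$:
\begin{equation}\label{davies}
\|\chi\Psi(s)\|\leq e^{(s'-s)/\ell^2}\|\chi\Psi(s')\|\qquad(0\leq s\leq s'\leq S).
\end{equation}

\begin{proof}[Proof of Proposition \ref{strokes}]
We use a slow translation for $\gamma_1,\gamma_2$ and a fast round trip for $\gamma_3,\gamma_4$.

\underline{Step 1: Slow translation.} Let $\mathcal E=\sup_s\|W\|^2+2\int_0^S\|\partial_\xi W\|^2$. The inequality $W_b^2\leq2\|W\|\|\partial_\xi W\|$ gives $\|W_b\|_{L^4}\leq C\mathcal E^{1/2}$ with an absolute constant. By \eqref{alpha} and H\"older's inequality, $\mathcal E\leq C\|\gamma'\|_{L^{4/3}}\mathcal E^{1/2}$. Hence
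$$0\leq\alpha(\gamma)\leq\mathcal E\leq C\|\gamma'\|^2_{L^{4/3}}.$$
Take any stroke $\gamma$ with $v(\gamma)=M$. Then $\alpha(\pm\gamma(\cdot/N))=O(N^{-1/2})$, and we can choose $\gamma_1=-\gamma_2=\gamma(\cdot/N)$ with $N$ large.

\underline{Step 2: Fast round trip away from the fluid.} Fix $\sigma\in C_c^\infty(0,1)$ with $\sigma\geq0$ and $\max\sigma=1$. For $\ell\in(0,1)$, let $S=\ell^2$ and $\sigma_\ell(s)=\sigma(s/\ell^2)$, so that $v(\sigma_\ell)=0$. We claim that
\begin{equation}\label{out}
\alpha(\sigma_\ell)\leq C\ell.
\end{equation}
For $\gamma=\sigma_\ell$, the domain always contains $(-\infty,0)$. With $\chi=e^{\min(\xi,0)/\ell}$, estimate \eqref{davies} gives $\|\chi\Psi(s)\|\leq e\sqrt{\ell/2}$. Consequently,
$$\int_{-\ell}^0|W(s,\xi)|\,d\xi\leq C\ell\qquad(0\leq s\leq S).$$
Let $0\leq\zeta\leq1$ be smooth, equal to $1$ on $(-\infty,-\ell]$ and to $0$ on $[-\ell/2,\infty)$, with $|\zeta''|\leq C\ell^{-2}$. Then
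$$\mu(\sigma_\ell)=\int_{-\ell}^0W(0,\xi)(1-\zeta)\,d\xi+\int_0^S\!\!\int_{-\ell}^0W\zeta''\,d\xi\,ds=O(\ell),$$
which proves \eqref{out}.

\underline{Step 3: Fast round trip into the fluid.} Now let $\gamma=-\sigma_\ell$. At some time $s_0$ the domain is $(-\infty,-1)$. The weights $\chi_\ell=e^{\min(\xi+1/2,0)/\ell}$ satisfy $\chi_\ell\leq e^{-(1/\ell-1)/2}\chi_1$ on this half-line. We apply \eqref{davies} with $\chi_\ell$ on $[0,s_0]$ and with $\chi_1$ on $[s_0,S]$, and obtain
$$\|\Psi(0)\|_{L^2(-1/2,0)}\leq e\,\|\chi_\ell\Psi(s_0)\|\leq Ce^{-1/(2\ell)}\|\chi_1\Psi(s_0)\|\leq Ce^{-1/(2\ell)}.$$
Thus $W(0)\to-1$ in $L^2(-1/2,0)$ as $\ell\to0$, and \eqref{alpha} yields
\begin{equation}\label{in}
\liminf_{\ell\to0}\alpha(-\sigma_\ell)\geq\frac12.
\end{equation}

\underline{Step 4: Scaling.} For $\lambda>0$, replacing $\gamma$ by $\lambda\gamma(\cdot/\lambda^2)$ changes $\Psi$ into $\Psi(s/\lambda^2,\xi/\lambda)$, so it multiplies $v$, $\mu$ and $\alpha$ by $\lambda$. We take $\lambda=M/\alpha(-\sigma_\ell)$ and
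$$\gamma_4=-\gamma_3=\lambda\sigma_\ell(\cdot/\lambda^2).$$
Then $\alpha(\gamma_3)=\alpha(-\gamma_4)=M$. By \eqref{out} and \eqref{in}, $0\leq\alpha(-\gamma_3)=\alpha(\gamma_4)\leq CM\ell\leq\eta$ for $\ell$ small.
\end{proof}

\end{document}
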